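\documentclass[runningheads,envcountsame,envcountsect,orivec]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Val}{\mathcal{V}al}
\newcommand{\Var}{\mathcal{V}ar}
\newcommand{\FPos}{\mathcal{FP}os}
\newcommand{\Sh}{\mathit{Sh}}
\newcommand{\Sigterm}{\Sigma_{\mathit{terms}}}
\newcommand{\Sigtheory}{\Sigma_{\mathit{theory}}}
\newcommand{\symb}[1]{\mathsf{#1}}
\newcommand{\CT}[2]{#1\,[#2]}
\newcommand{\Co}{\mathit{co}}

\begin{document}
\title{Complements of Constrained Linear Patterns\\ via Test Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Complements of Constrained Linear Patterns via Test Sets}
\institute{}
\maketitle

\begin{abstract}
A rewrite system is quasi-reducible if every application of a defined symbol
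to ground constructor terms is a redex. Nishida, Kojima, and Nakamura showed
that this property is decidable for finite left-linear logically constrained
term rewrite systems with a finite term signature, a decidable built-in theory,
and no constructors of theory sorts other than values. They reduce it to
emptiness of a complement of the constrained left-hand sides, which they compute
by recursively applying a difference operator. In this paper, we give a shorter
proof by adapting the classical test-set method. One lemma on matching yields
a complement in closed form, and neither unification nor a termination argument
is needed. We also give a short proof of the emptiness criterion for their own
algorithm. Both proofs quantify the extra variables of guards existentially and
ignore symbols with an uninhabited argument sort; without these conventions the
criterion fails.

\keywords{Logically constrained rewriting \and Complement \and Test set \and
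Quasi-reducibility}
\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{pattern} is a defined symbol applied to constructor terms, and a
\emph{complement} of a set $Q$ of patterns describes the ground patterns that
$Q$ fails to match. Finite sets of linear patterns over a finite signature have
computable finite complements~\cite{LM87,LLT90}. For the left-hand sides of a
rewrite system, a complement lists the missing cases. A system without missing
cases is called \emph{quasi-reducible}.

In a \emph{logically constrained term rewrite system} (LCTRS)~\cite{KN13},
rules carry guards over a built-in theory, and rewriting induction for such
systems takes quasi-reducibility as a hypothesis~\cite{FKN17}. A case can now
be missing for two reasons: no left-hand side matches it, or all rules that
match it have false guards.

\begin{example}
\label{ex:intro}
The following LCTRS defines a function $\symb{g}$ on lists of integers:
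\[
\cR_1=\left\{
\begin{array}{c@{\quad}r@{\;}c@{\;}l@{\quad}l}
(1)&\symb{g}(\symb{nil})&\to&\symb{0}\\
(2)&\symb{g}(\symb{cons}(\symb{0},\mathit{xs}))&\to&\symb{g}(\mathit{xs})\\
(3)&\symb{g}(\symb{cons}(x,\symb{cons}(y,\mathit{ys})))&\to&
    \symb{g}(\symb{cons}(y,\mathit{ys}))&[x\le y]
\end{array}\right\}
\]
No rule looks beyond the second cell of a list, so there are three cases to
examine. The empty list is always covered. A list with the single element $x$
is covered exactly when $x=0$. A list starting with $x,y$ is covered exactly
when $x=0\lor x\le y$. The last two formulas are not valid, so $\cR_1$ is not
quasi-reducible, and their negations describe what is missing.
\end{example}

Nishida, Kojima, and Nakamura consider finite left-linear LCTRSs with a finite
term signature in which values are the only constructors of theory sorts. Their
main theorem~\cite[Theorem~5.13]{NKN25} states that such a system is
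quasi-reducible if and only if the computed complement of its constrained
left-hand sides is empty, and that quasi-reducibility is therefore decidable
when the built-in theory is. Their proof develops complements of terms and of
substitutions, linearity properties of most general unifiers, and a difference
operator on constrained patterns. It then lifts the operator to sets by a
recursion, which is analyzed with a weight made of pairs of terms and numbers.

In this paper, we show that the reasoning of Example~\ref{ex:intro} already
handles this whole class. We cut each ground pattern off where the left-hand
sides stop looking, and we replace its values by variables. Only finitely many
\emph{shapes} arise. The shape of a ground pattern determines which left-hand
sides match it, so what remains for each shape is one formula of the theory.
Cutting terms off is the classical idea of test sets~\cite{Pla85,KNZ87,JK89},
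and testing a disjunction of guards appears in the procedure of
Kop~\cite{Kop17}. We only combine the two.

Our contributions, for the class above, are
(i)~a complement in closed form, from which the emptiness criterion and, for
decidable theories, the decision procedure follow at once
(Sections~\ref{sec:shapes} and~\ref{sec:complements}), and
(ii)~a short proof that the criterion also holds for the recursive algorithm
of~\cite{NKN25} (Section~\ref{sec:difference}).
Part~(ii) is not needed for decidability; it recovers the theorem in its
original formulation. In both parts, extra variables of guards are quantified
existentially, and symbols with an uninhabited argument sort are ignored. These
conventions exclude no LCTRS, and the criterion is false without them
(Remark~\ref{rem:conventions}). No result of~\cite{NKN25} is used.

\section{Preliminaries}
\label{sec:prelim}

In this section, we fix notation and restate quasi-reducibility as a covering
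problem. We use the standard terminology for many-sorted terms~\cite{BN98}, and
write $\FPos(t)$ for the set of non-variable positions of $t$. A term $\ell$
\emph{matches} $t$ if $t=\ell\sigma$ for some substitution $\sigma$.

The signature of an LCTRS~\cite{KN13,FKN17} is the union of a term signature
$\Sigterm$ and a theory signature $\Sigtheory$. The latter uses only
\emph{theory sorts} and is interpreted in a fixed structure with non-empty
universes. Each element of the structure is named by exactly one
\emph{value}, a constant in $\Val\subseteq\Sigtheory$. The remaining theory
symbols are the \emph{calculation symbols}. A \emph{formula} is a first-order
formula with equality over $\Sigtheory$. Truth, validity, and satisfiability
refer to the fixed structure, and substitution into formulas avoids capture.
The built-in theory is \emph{decidable} if validity of formulas is
(Remark~\ref{rem:theory} shows that less is needed).

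A rule $\ell\to r~[\phi]$ has a left-hand side $\ell$ that contains a symbol
outside $\Sigtheory$, and a quantifier-free guard $\phi$. Its \emph{logical
variables}, those in $\Var(\phi)\cup(\Var(r)\setminus\Var(\ell))$, have theory
sorts.\footnote{A rule violating this could never be applied. If such rules are
admitted, they are simply left out of the set $Q_\cR$ below.}
A term $\ell\gamma$ is a \emph{redex} if $\gamma$ maps the logical variables to
values and $\phi\gamma$ is true. A calculation symbol applied to values is a
redex as well. The \emph{defined symbols} of an LCTRS $\cR$ are the calculation
symbols and the roots of left-hand sides, and all other symbols are
\emph{constructors}. We call $\cR$ \emph{quasi-reducible} if
$f(t_1,\ldots,t_n)$ is a redex whenever $f$ is a defined symbol and
$t_1,\ldots,t_n$ are ground constructor terms.

Throughout the paper, we make the assumptions of~\cite{NKN25}:
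\begin{itemize}
\item[(A)] $\cR$ is finite and left-linear, $\Sigterm$ is finite, and every
constructor whose result sort is a theory sort is a value.
\end{itemize}

A sort is \emph{inhabited} if it has a ground constructor term. The inhabited
sorts are computable: start from the theory sorts, and repeatedly add the result
sort of a constructor whose argument sorts have all been found. A symbol with an
uninhabited argument sort cannot be applied to ground constructor terms, so we
ignore it. Among the other symbols, let $\cC$ be the set of constructors, and
$\cD$ the set of defined symbols that are not calculation symbols. Then
$\cD\cup(\cC\setminus\Val)$ is finite.

A \emph{pattern} is a term $f(s_1,\ldots,s_n)$ with $f\in\cD$ and
$s_1,\ldots,s_n\in T(\cC,\cV)$. It is \emph{value-free} if it contains no value.
We write $\cB$ for the set of ground patterns. A \emph{constrained pattern}
$\CT{s}{\phi}$ consists of a pattern $s$ and a formula $\phi$ whose free
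variables occur in $s$; it is linear or value-free if $s$ is. We put
\[
\cG(\CT{s}{\phi})=\{s\theta\mid \theta:\Var(s)\to T(\cC),\
\phi\theta\text{ is true}\},
\]
$\cG(s)=\cG(\CT{s}{\symb{true}})$, and $\cG(Q)=\bigcup_{b\in Q}\cG(b)$ for a set
$Q$ of constrained patterns. A set $P$ is a \emph{complement} of $Q$ if
$\cG(P)=\cB\setminus\cG(Q)$. Three facts are immediate.
\begin{itemize}
\item[(F1)] A linear pattern $\ell$ matches a term $t$ if and only if $t$ has
the same symbol as $\ell$ at every position in $\FPos(\ell)$.
\item[(F2)] By (A), a proper subterm of a pattern that has a theory sort is a
value or a variable.
\item[(F3)] Since all variables of a pattern have inhabited sorts,
$\cG(\CT{s}{\phi})\ne\emptyset$ if and only if $\phi$ is satisfiable.
\end{itemize}

Finally, we collect the left-hand sides, moving their values into the guards as
in~\cite{Kop17,NKN25}.

\begin{definition}[$Q_\cR$]
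Let $\ell\to r~[\phi]$ be a rule of $\cR$ such that $\ell$ is a pattern. Replace
each occurrence of a value $v$ in $\ell$ by a fresh variable $x$, and conjoin
$x=v$ to $\phi$. Call the results $\tilde\ell$ and $\tilde\phi$, and let
$\vec y$ list the \emph{extra variables} $\Var(\phi)\setminus\Var(\ell)$. The
set $Q_\cR$ consists of all value-free constrained linear patterns
$\CT{\tilde\ell}{\exists\vec y.\,\tilde\phi}$ obtained in this way.
\end{definition}

\begin{proposition}
\label{prop:cover}
$\cR$ is quasi-reducible if and only if $\cG(Q_\cR)=\cB$.
\end{proposition}
\begin{proof}
Ground constructor arguments of a calculation symbol are values by (A), so such
an application is always a redex. The other terms to be considered are those in
$\cB$. A left-hand side that matches $t\in\cB$ is a pattern, and by (F2) the
matching substitution maps its variables of theory sorts to values. The rule
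therefore applies if and only if some values for its extra variables make the
guard true. Hence $t$ is a redex if and only if $t\in\cG(Q_\cR)$.
\qed
\end{proof}

\section{Shapes of Ground Patterns}
\label{sec:shapes}

In this section, we divide $\cB$ into finitely many classes on which matching is
uniform. From now on, $Q$ is a finite set of value-free constrained linear
patterns, and
\[
\textstyle\Pi=\{\epsilon\}\cup\bigcup_{\CT{\ell}{\phi}\in Q}\FPos(\ell).
\]
The set $\Pi$ is finite and closed under prefixes.

\begin{definition}[shape]
\label{def:shape}
A pattern $s$ is \emph{bounded} if it is linear and value-free and
$\FPos(s)\subseteq\Pi$. A \emph{shape} is a bounded pattern in which every
variable at a position in $\Pi$ has a theory sort. We let $\Sh$ contain one
representative of each shape up to renaming.
\end{definition}

The patterns in $Q$ are bounded. Up to renaming, a bounded pattern is given by a
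partial map from $\Pi$ to the finite set $\cD\cup(\cC\setminus\Val)$. Hence
there are finitely many of them, and $\Sh$ is finite and computable.

\begin{example}
\label{ex:shapes}
For $Q_{\cR_1}$ we have $\Pi=\{\epsilon,\,1,\,1.2\}$. The shapes are
$s_0=\symb{g}(\symb{nil})$, $s_1=\symb{g}(\symb{cons}(x,\symb{nil}))$, and
$s_2=\symb{g}(\symb{cons}(x,\symb{cons}(y,\mathit{ys})))$.
\end{example}

\begin{lemma}
\label{lem:shape}
Every $t\in\cB$ is matched by exactly one $s\in\Sh$. Moreover, a bounded pattern
matches $t$ if and only if it matches $s$.
\end{lemma}
\begin{proof}
Let $K$ be the set of positions in $\Pi$ at which $t$ has a symbol that is not a
value. It contains $\epsilon$ and is closed under prefixes. Obtain $s$ from $t$
by replacing the outermost subterms at positions outside $K$ by distinct
variables. Then $\FPos(s)=K$ and $s$ matches $t$. A replaced subterm at a
position in $\Pi$ is a value, so $s$ is a shape, and we may take $s\in\Sh$.

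Every pattern that matches $s$ also matches $t$. Conversely, let $\ell$ be a
bounded pattern that matches $t$. Then $\FPos(\ell)\subseteq K$. Since $s$ and
$t$ agree on $K$, the pattern $\ell$ matches $s$ by (F1).

For uniqueness, suppose that this $\ell$ is a shape. If $\FPos(\ell)\ne K$, then
$\ell$ has a variable at some $p\in K$, because $K$ is closed under prefixes.
This variable has a theory sort, so $t|_p$ is a value by (F2), contradicting
$p\in K$. Thus $\FPos(\ell)=K$, and $\ell$ is a renaming of $s$.
\qed
\end{proof}

\section{Complements of Constrained Patterns}
\label{sec:complements}

In this section, we first write down a complement of $Q$ and then derive the
main theorem.

\subsection{Complement in Closed Form}

For each shape, we collect the constraints of the members of $Q$ that match it.

\begin{definition}[$\Co(Q)$]
For $s\in\Sh$, let
\[
\chi_s=\bigvee\{\phi\sigma\mid \CT{\ell}{\phi}\in Q,\ \ell\sigma=s\},
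\]
where the empty disjunction is $\symb{false}$. We define
\[
\Co(Q)=\{\CT{s}{\neg\chi_s}\mid s\in\Sh,\ \neg\chi_s\text{ is satisfiable}\}.
\]
\end{definition}

Each member of $Q$ contributes at most one disjunct. Since $s$ is value-free,
(F2) shows that $\sigma$ maps the free variables of $\phi$ to variables of $s$.
Thus $\chi_s$ is a formula whose free variables occur in $s$, and $\Co(Q)$ is a
finite set of value-free constrained linear patterns.

\begin{theorem}[correctness of $\Co(Q)$]
\label{thm:complement}
For a finite set $Q$ of value-free constrained linear patterns, $\Co(Q)$ is a
complement of $Q$, and no two of its members have a common ground instance.
\end{theorem}
\begin{proof}
Let $t\in\cB$, and write $t=s\theta$ with $s\in\Sh$. Let
$\CT{\ell}{\phi}\in Q$. By Lemma~\ref{lem:shape}, $\ell$ matches $t$ if and only
if $\ell\sigma=s$ for some $\sigma$. In that case $t=\ell\sigma\theta$, so
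$t\in\cG(\CT{\ell}{\phi})$ if and only if $\phi\sigma\theta$ is true. Therefore
\[
t\notin\cG(Q)\iff\chi_s\theta\text{ is false}\iff t\in\cG(\CT{s}{\neg\chi_s}).
\]
No other member of $\Sh$ matches $t$, and both claims follow.
\qed
\end{proof}

\subsection{Decidability of Quasi-Reducibility}

\begin{theorem}
\label{thm:main}
Let $\cR$ be a finite left-linear LCTRS such that $\Sigterm$ is finite and all
constructors of theory sorts are values. Then $\cR$ is quasi-reducible if and
only if $\Co(Q_\cR)=\emptyset$. If the built-in theory is decidable, then
$\Co(Q_\cR)$ is computable, and quasi-reducibility of such systems is decidable.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:cover} and Theorem~\ref{thm:complement}, $\cR$ is
quasi-reducible if and only if $\cG(\Co(Q_\cR))=\emptyset$. By (F3), this is
equivalent to $\Co(Q_\cR)=\emptyset$. To compute $\Co(Q_\cR)$, list the shapes
$s$, build each $\chi_s$ by matching, and test it for validity.
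\qed
\end{proof}

\begin{example}
For the shapes of Example~\ref{ex:shapes}, the formulas $\chi_{s_0}$,
$\chi_{s_1}$, and $\chi_{s_2}$ simplify to $\symb{true}$, $x=\symb{0}$, and
$x=\symb{0}\lor x\le y$. Hence
\[
\Co(Q_{\cR_1})=\{\,\CT{s_1}{\neg(x=\symb{0})},\
\CT{s_2}{\neg(x=\symb{0}\lor x\le y)}\,\}.
\]
\end{example}

\begin{remark}
\label{rem:theory}
Each $\chi_s$ is built from renamed guards and equations $x=v$ by $\land$,
$\lor$, and $\exists$. As in~\cite{NKN25}, it is therefore enough that these
ingredients lie in a decidable part of the theory, such as Presburger
arithmetic. If no guard has extra variables, then $\chi_s$ is quantifier-free,
and a satisfiability test for quantifier-free formulas suffices. In general, we
only have to decide sentences $\forall\vec x.\,\exists\vec y.\,\phi$ with $\phi$
quantifier-free. No method can do with less, since such a sentence is true if
and only if the one-rule system $\{\symb{f}(\vec x)\to\symb{true}~[\phi]\}$ is
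quasi-reducible.
\end{remark}

\section{Complements by the Difference Operator}
\label{sec:difference}

In~\cite{NKN25}, the emptiness criterion is stated for a recursively computed
set $\overline{Q}$ in place of $\Co(Q)$. In this section, we prove that version
too. The key is that the recursion never leaves the finitely many bounded
patterns of Definition~\ref{def:shape}.

\subsection{Difference of Two Constrained Patterns}

We first recall the operator. For a linear value-free term $w\in T(\cC,\cV)$,
the set $\overline{w}$ is empty if $w$ is a variable. If $w=c(w_1,\ldots,w_n)$,
it consists of the terms $c'(x_1,\ldots,x_m)$, where $c'\in\cC\setminus\{c\}$
has the result sort of $c$, and the terms
$c(w_1,\ldots,w_{i-1},w',y_{i+1},\ldots,y_n)$, where $1\le i\le n$ and
$w'\in\overline{w_i}$. All $x_j$ and $y_j$ are distinct fresh variables.

\begin{definition}[$a\ominus b$~\cite{NKN25}]
\label{def:ominus}
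Let $a=\CT{s}{\phi}$ and $b=\CT{t}{\psi}$ be value-free constrained linear
patterns, renamed apart. If $s$ and $t$ have a most general unifier $\sigma$ and
$\phi\sigma\land\psi\sigma$ is satisfiable, let
\[
U=\{s\rho\mid x\rho\in\overline{x\sigma}\cup\{x\sigma\}
\text{ for all }x\in\Var(s)\}.
\]
Then $a\ominus b$ consists of $\CT{u}{\phi\sigma}$ for all
$u\in U\setminus\{s\sigma\}$, together with
$\CT{s\sigma}{\phi\sigma\land\neg\psi\sigma}$ if its constraint is satisfiable.
In all other cases, $a\ominus b=\{a\}$.
\end{definition}

\begin{lemma}
\label{lem:step}
Let $a=\CT{s}{\phi}$ and $b=\CT{t}{\psi}$ with $s,t$ bounded. If
$\cG(a)\cap\cG(b)=\emptyset$, then $a\ominus b=\{a\}$. Otherwise, the sets
$\cG(d)$ for $d\in a\ominus b$ are non-empty and partition
$\cG(a)\setminus\cG(b)$, and each such $d$ has a bounded pattern $u$ with
$\cG(d)=\cG(u)\cap(\cG(a)\setminus\cG(b))$.
\end{lemma}
\begin{proof}
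By (F1), $s$ and $t$ have a common instance if and only if they agree on
$\FPos(s)\cap\FPos(t)$. In that case, their most general common instance
$s\sigma$ is the linear term whose non-variable positions are
$\FPos(s)\cup\FPos(t)$, with the symbols of $s$ and $t$ there. So $s\sigma$ is
bounded, and by (F2) $\sigma$ maps the variables of theory sorts in $s,t$ to
variables. Furthermore,
\[
\cG(s)\cap\cG(t)=\cG(s\sigma)\quad\text{and}\quad
\cG(a)\cap\cG(b)=\cG(\CT{s\sigma}{\phi\sigma\land\psi\sigma}).
\]
By (F3), the first case of Definition~\ref{def:ominus} thus applies exactly when
$\cG(a)\cap\cG(b)\ne\emptyset$. Suppose that it does.

Let $w\in T(\cC,\cV)$ be linear and value-free. A ground constructor term of the
same sort either is matched by $w$, or differs from $w$ at a first position of
$\FPos(w)$ in preorder. The set $\overline{w}$ has one member for each choice of
this position and of the symbol found there, and this member matches exactly the
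terms with that first difference. Its members are linear and value-free, with
non-variable positions inside $\FPos(w)$. We apply this to the terms $x\sigma$
for $x\in\Var(s)$, which are linear and variable-disjoint because $s\sigma$ is
linear. It follows that the patterns $u\in U$ are bounded and that the sets
$\cG(u)$ partition $\cG(s)$.

It remains to intersect each $\cG(u)$ with $\cG(a)\setminus\cG(b)$. For
$u=s\sigma$ we get $\cG(\CT{s\sigma}{\phi\sigma\land\neg\psi\sigma})$, and this
piece is kept exactly when it is non-empty. For $u=s\rho\ne s\sigma$, the set
$\cG(u)$ is disjoint from $\cG(s\sigma)$ and hence from $\cG(t)$. Also
$\phi\rho=\phi\sigma$, since $\overline{x\sigma}=\emptyset$ for $x\in\Var(s)$ of
a theory sort. So we get $\cG(\CT{u}{\phi\sigma})$, which is non-empty by (F3).
\qed
\end{proof}

\subsection{The Recursive Complement Algorithm}

\begin{definition}[$\overline{Q}$~\cite{NKN25}]
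A \emph{run} for $f\in\cD$ starts with
$P_0=\{\CT{f(\vec x)}{\symb{true}}\}$ and $Q_0=Q$, where $\vec x$ are distinct
variables. As long as there are $a\in P_i$ and $b\in Q_i$ with
$a\ominus b\ne\{a\}$, it chooses such a pair and continues with
\[
P_{i+1}=(P_i\setminus\{a\})\cup(a\ominus b),\qquad
Q_{i+1}=(Q_i\setminus\{b\})\cup(b\ominus a).
\]
When there is no such pair, it returns $P_i$. The set $\overline{Q}$ is the
union of the results of one run for each $f\in\cD$.
\end{definition}

In~\cite{NKN25}, certain renamed patterns with equivalent constraints are
identified in these sets. They have the same ground instances, so the following
proof is unaffected.

\begin{theorem}[correctness of $\overline{Q}$]
\label{thm:recursive}
Let $Q$ be a finite set of value-free constrained linear patterns. Every run
terminates, and for any choice of runs, $\overline{Q}$ is a complement of $Q$
each of whose members has a ground instance. In particular, an LCTRS $\cR$
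satisfying \emph{(A)} is quasi-reducible if and only if
$\overline{Q_\cR}=\emptyset$.
\end{theorem}
\begin{proof}
Let $\mathfrak{A}$ be the Boolean algebra of subsets of $\cB$ generated by the
sets $\cG(u)$ with $u$ bounded and the sets $\cG(b)$ with $b\in Q$. It has
finitely many generators, so it is finite. We claim that at each stage $i$ of a
run for $f$,
\begin{enumerate}
\item every $d\in P_i\cup Q_i$ has a bounded pattern, and
$\cG(d)\in\mathfrak{A}$,
\item the sets $\cG(d)$ for $d\in P_i$ are non-empty and pairwise disjoint, and
\item $\cG(P_i)\setminus\cG(Q_i)=\cG(f(\vec x))\setminus\cG(Q)$.
\end{enumerate}
This is clear for $i=0$. By Lemma~\ref{lem:step}, a pair $a,b$ can be chosen if
and only if $I=\cG(a)\cap\cG(b)$ is non-empty. The same lemma, applied to
$a\ominus b$ and $b\ominus a$, shows that the step preserves claims~1 and~2.
Together with claim~2, it also gives
\[
\cG(P_{i+1})=\cG(P_i)\setminus I\quad\text{and}\quad
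\cG(Q_i)\setminus I\subseteq\cG(Q_{i+1})\subseteq\cG(Q_i).
\]
As $I\subseteq\cG(Q_i)$, claim~3 is preserved too.

The sets $\cG(P_i)$ form a strictly decreasing chain in $\mathfrak{A}$, so the
run stops. At that point $\cG(P_i)\cap\cG(Q_i)=\emptyset$, and claim~3 yields
$\cG(P_i)=\cG(f(\vec x))\setminus\cG(Q)$. Taking the union over $f\in\cD$, we
see that $\overline{Q}$ is a complement of $Q$. Its members have ground
instances by claim~2. The last assertion now follows from
Proposition~\ref{prop:cover}.
\qed
\end{proof}

\begin{remark}
\label{rem:conventions}
Two conventions of Section~\ref{sec:prelim} are not stated in~\cite{NKN25}, but
the criterion needs both. First, $\{\symb{f}(x)\to\symb{0}~[x=y]\}$ is
quasi-reducible over the integers. If the extra variable $y$ is not quantified
before the guard is negated, the algorithm returns $\symb{f}(x)$ with the
satisfiable constraint $\symb{true}\land\neg(x=y)$. Second, let
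$\symb{a}:\iota$ and $\symb{c}:\kappa\to\iota$ be the only constructors besides
the values, where $\iota,\kappa$ are distinct non-theory sorts. Then
$\{\symb{f}(\symb{a})\to\symb{a}\}$ is quasi-reducible. If $\symb{c}$ is not
ignored, the algorithm returns $\CT{\symb{f}(\symb{c}(x))}{\symb{true}}$, which
has no ground constructor instance. Leaving calculation symbols out of $\cD$
agrees with the examples of~\cite{NKN25}.
\end{remark}

\section{Related Work}
\label{sec:related}

The theorem reproved here and the operator of Section~\ref{sec:difference} are
due to Nishida, Kojima, and Nakamura~\cite{NKN25}, who extend the unconstrained
complement algorithms of~\cite{LM87,LLT90}. They also study $a\ominus b$ for
non-linear $a$. The main theorem does not need this case, and we have not
treated it.

Test sets are a standard tool for ground reducibility of unconstrained systems,
developed by Plaisted~\cite{Pla85}, by Kapur, Narendran, and
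Zhang~\cite{KNZ87}, and by Jouannaud and Kounalis~\cite{JK89}.
Lemma~\ref{lem:shape} is the familiar observation that a linear left-hand side
inspects only a bounded top part of a term. Our one change is that positions of
theory sorts are never expanded, which keeps the test set finite even when there
are infinitely many values. The number of shapes can be exponential, as is to be
expected from the coNP-completeness of sufficient completeness for canonical
systems with free constructors~\cite{KNRZ91}. For the unconstrained case,
Thiemann and Yamada~\cite{TY24} give a verified algorithm that avoids such an
enumeration and also handles non-linear patterns.

Among methods for constrained systems, the closest to ours is that of
Kop~\cite{Kop17}. It moves values into guards, splits recursively on
constructors, and finally tests an existentially quantified disjunction of
guards for validity. This disjunction corresponds to our $\chi_s$. Kop allows
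constructors of theory sorts other than values, proves soundness, and leaves
completeness as a conjecture. She credits Falke and Kapur~\cite{FK12} with a
similar method for rewriting with built-in integers. Constrained patterns are
also used to classify ground terms in the tree automata of Nishida, Sakai, and
Nakano~\cite{NSN13}. For Haskell, Kalvoda and Kerckhove~\cite{KK19} combine the
coverage algorithm of Karachalias et al.~\cite{KSVP15} with an SMT solver, and
obtain an over-approximation of the missing cases.

\section{Conclusion}
\label{sec:conclusion}

We have considered finite left-linear LCTRSs with a finite term signature and
only values as constructors of theory sorts. For these systems,
quasi-reducibility amounts to the validity of one formula for each of finitely
many shapes, and the negations of the invalid formulas give a complement of the
left-hand sides. Decidability over a decidable theory thus rests on a single
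lemma about matching. The finiteness of the set of bounded patterns also
explains why the recursive algorithm of~\cite{NKN25} terminates.

Our aim was a short proof, and we make no claim about efficiency: splitting on
demand may produce far fewer patterns than listing all shapes. We have not
addressed non-left-linear rules or further constructors of theory sorts, for
which (F1) and (F2), respectively, are no longer available.

\end{document}
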